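# Global Convergence of Parallel Asynchronous Modified Newton Methods for Network Flows with Unique Optimal Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—El Baz and Elkihel proved local convergence of asynchronous modified Newton and Newton multisplitting methods for strictly convex network flow problems with a unique optimal price vector. Under the same uniqueness assumption, we give explicit modifications that converge from every starting point, with unbounded delays and any number of inner iterations. A diagonal modification of the Hessian suffices if the conjugate costs have continuous positive second derivatives. A modification supported on the graph suffices if their first derivatives are locally Lipschitz. With exact solves and a search on one parameter, convergence is quadratic per macro-iteration when the Hessian is Lipschitz and nonsingular near the solution. A third method has nonlinear inner systems. If these are solved exactly, and the second derivatives are $L$-Lipschitz and lie between positive constants, it reduces an error $E_0$ to $\epsilon$ in $O(\sqrt{\tau LE_0}+\log\log(4+1/(\tau L\epsilon)))$ macro-iterations, where $\tau$ is a weighted hitting time of the network. Without modification, delays of one step can destroy convergence even when the synchronous Newton mapping is a global contraction.**

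***Keywords*—Network flow problems, Newton method, multisplitting methods, asynchronous iterations, global convergence, maximum principle.**

## I. Introduction

Equilibria of hydraulic and communication networks are solutions of convex flow problems. When the arc costs are strictly convex, the node prices minimize a differentiable dual function without constraints. In this paper, we study Newton methods for this dual problem under total asynchronism: processors update in any order and use data whose age need not be bounded.

El Baz and Elkihel [1] introduced asynchronous modified Newton and Newton multisplitting methods for this problem. Their main results, Theorems 3 and 4 of [1], assume that the optimal price vector is unique and give convergence from some ball around it. The radius of the ball is not specified, and a gradient method is run first in order to approach the solution.

Global results are available for simpler methods. The reader is referred to [2], [3] and [4] for asynchronous relaxation and gradient methods, and to [5] for monotone convergence from supersolutions. The results of [6], [7] and [8] on asynchronous Newton, nonlinear multisplitting and domain decomposition methods are local. Mansoori and Wei [9] treat a penalized consensus problem with strongly convex node costs and randomly activated agents. They obtain, in expectation, a global linear rate and a quadratic rate on an interval of iterations. In the synchronous case, Newton's method is globalized by regularization [10]–[13], by box constraints [14], or by a line search, as in the recent network solver [15]. These techniques decrease an objective or a residual, and such a decrease can be lost when components of different iterates are mixed. We know of no earlier Newton method for the present problem that is proved to be both superlinear and globally convergent under total asynchronism.

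We modify the Newton step so that it obeys a quantitative maximum principle. This leads to a single error bound, Theorem 1, valid for all starting points, schedules and numbers of inner iterations. With unique optimal prices, we obtain the following results.

- If the conjugate costs have continuous positive second derivatives, the algorithms of [1] converge on the whole space for an explicit choice of their diagonal modification. If off-diagonal entries may also be modified, locally Lipschitz first derivatives suffice. At a smooth nondegenerate solution, the asymptotic factor of unmodified Newton multisplitting is retained (Theorem 2).
- For Lipschitz second derivatives lying between positive constants, a regularized method with exact nonlinear inner solves has a global $1/N^2$ bound over $N$ macro-iterations, and the case $N=1$ is quadratic convergence. Its complexity depends on the square root of a hitting time, whereas the gradient method can need a number of steps proportional to the hitting time itself (Theorem 3 and Remark 2).
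- For turbulent flows, the regularized method with exact solves converges linearly from every point, even if the Hessian at the solution is singular (Theorem 5).

Several ingredients are borrowed. Nested boxes and macro-iterations are classical [18], [19]. Comparison with supersolutions is used in [2]–[5] and in the theory of monotone schemes [17]. Our treatment of the arc flows is related to nonlinear regular splittings [16]. Regularization by a power of the step comes from [10] and [11], and regularization by the square root of the residual from [12] and [13].

Section II contains background material. The methods and their analysis are presented in Section III. Section IV applies the results to the two families of test problems of [1]. Section V concludes.

## II. Background material

Let $(\mathcal N,\mathcal A)$ be a connected directed graph without loops, with $n$ nodes and a destination $d$. Let $\deg_i$ be the number of arcs incident to node $i$. Let $D$ be the largest distance from a node to $d$, orientations being ignored. Given supplies $b_i$ with sum zero, the problem is to minimize $\sum_a c_a(f_a)$ subject to conservation of flow. Its dual (see [20]) is the minimization of

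$$q(p)=\sum_{a=(i,j)\in\mathcal A}c_a^*(p_i-p_j)-\sum_{i}b_ip_i \tag{1}$$

over *price vectors*, i.e. vectors with $p_d=0$. We make the following standing assumptions:

- (a) each $c_a$ is strictly convex and lower semicontinuous;
- (b) each conjugate $c_a^*$ is real valued;
- (c) $q$ has a unique minimizing price vector $p^*$.

All three are assumed in Theorems 3 and 4 of [1]. By (a) and (b), $\varphi_a=\nabla c_a^*$ is continuous and nondecreasing.

Reversing an arc replaces $\varphi_a(t)$ by $-\varphi_a(-t)$, which has the same properties. Let $\mathcal A_i$ be the set of arcs incident to $i$, all oriented away from $i$. For $a\in\mathcal A_i$, let $j(a)$ be the other end and let $t_a(p)=p_i-p_{j(a)}$. The gradient $F=\nabla q$ has components

$$F_i(p)=\sum_{a\in\mathcal A_i}\varphi_a(t_a(p))-b_i,\qquad i\ne d. \tag{2}$$

We also use (2) for vectors with $p_d\ne0$, so that $F$ is invariant under addition of multiples of the all-ones vector $\mathbf 1$. Where the derivatives $\varphi_a'$ exist, the Hessian $H(p)$ is the Laplacian with weights $\varphi_a'(t_a(p))$, with row and column $d$ removed.

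In the sequel, $\|\cdot\|$ is the maximum norm and $e_i$ is the $i$-th unit vector. Vector inequalities, including strict ones, hold in every component.

For $\epsilon\ge0$, let $\kappa(\epsilon)\in[0,\infty]$ be the infimum of the numbers $R$ for which there are price vectors $\bar p$ and $\underline p$, both within distance $R$ of $p^*$, such that

$$F(\bar p)>\epsilon\deg,\qquad F(\underline p)<-\epsilon\deg. \tag{3}$$

The function $\kappa$ is nondecreasing. It measures the sensitivity of the prices to the supplies and is used only in the analysis.

*Lemma 1:* Let (a)–(c) hold.

1. If $\bar p$ is a price vector with $F(\bar p)>0$, then $\bar p\ge p^*$.
2. We have $\kappa(\epsilon)\to0$ as $\epsilon\downarrow0$. In particular, $\kappa(0)=0$.
3. If every $\varphi_a$ is $C^1$ with $\varphi_a'\ge\lambda>0$, then $\kappa(\epsilon)\le\tau\epsilon$, where

$$\tau=\sup_p\|H(p)^{-1}\deg\|\le 2|\mathcal A|D/\lambda. \tag{4}$$

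*Proof:* If $p^*-\bar p$ had a positive maximum at a node $i$, then $i\neq d$, and (2) would give $F_i(\bar p)\le F_i(p^*)=0$. This proves 1.

Fix $R>0$. By (c), the minimum of $q$ on the sphere $\|p-p^*\|=R$ exceeds $q(p^*)$. Thus, for small $\epsilon'>0$, the functions $q(p)\mp\epsilon'\deg^Tp$ attain their minima over the ball at interior points. There we have $F=\pm\epsilon'\deg$. Hence $\kappa(\epsilon)\le R$ for $\epsilon<\epsilon'$, which proves 2.

In case 3, $q$ is strongly convex and $F$ is a $C^1$ diffeomorphism of $R^{n-1}$. The curve $\xi\mapsto F^{-1}(\xi\deg)$ passes through $p^*$ at $\xi=0$ and has speed at most $\tau$. Taking $\xi=\pm\epsilon'$ with $\epsilon'\downarrow\epsilon$ gives $\kappa(\epsilon)\le\tau\epsilon$. Finally, $(H^{-1})_{ij}$ is the potential at $j$ when a unit current flows from $i$ to $d$. It lies between zero and the effective resistance between $i$ and $d$, which is at most $D/\lambda$. Since the degrees sum to $2|\mathcal A|$, (4) follows. ∎

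If $\varphi_a(t)=t$ for all arcs, then $\tau$ is the largest expected time for a simple random walk to reach $d$.

## III. Asynchronous modified Newton methods

### A. Modified Newton methods

Let $x$ be the price vector read by a processor, and write $t_a=t_a(x)$. A *model* at $x$ consists of a radius $r\in[0,\infty]$, a shift $\mu\ge0$ and, for each arc, a slope $w_a\ge0$ and a continuous nondecreasing function $\sigma_a$ on $[0,\infty)$ with $\sigma_a(0)=0$. We require that, for all real $u,z$ with $|u|,|z|\le r$,

$$|\varphi_a(t_a+u-z)-\varphi_a(t_a)-w_a(u-z)|\le\sigma_a(|u|)+\sigma_a(|z|). \tag{5}$$

This condition does not depend on the orientation of $a$. For $\xi\ge0$, define

$$\alpha_a(\xi)=w_a\xi+\sigma_a(\xi),\qquad \beta_a(\xi)=\max_{0\le z\le\xi}\{w_az-\sigma_a(z)\}, \tag{6}$$

and extend $\alpha_a$ and $\beta_a$ as odd functions. Both are continuous and nondecreasing, and

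$$w_a\xi-\sigma_a(\xi)\le\beta_a(\xi)\le w_a\xi,\qquad \xi\ge0. \tag{7}$$

Starting from $y^0=0$, the processor computes $y^1,\dots,y^v$, with $y_d^s=0$, from

$$F_i(x)+\mu y_i^s+\sum_{a\in\mathcal A_i}\big(\alpha_a(y_i^s)-\beta_a(\tilde y_a^s)\big)=0,\qquad i\ne d. \tag{8}$$

Here $\tilde y^s_a$ is either $y^s_{j(a)}$ or $y^{s-1}_{j(a)}$, according to a prescribed pattern. The pattern may depend on the processor, on $i$ and on $s$. Taking the new value exactly when $i$ and $j(a)$ belong to the same diagonal block gives the splittings of [1]. Jacobi and Gauss–Seidel iterations are also included.

An *exact solve* is a single step (8) in which only new values appear. We denote this case by $v=\infty$ and put $1/\infty=0$.

The computation is *admissible* if $\|y^s\|\le r$ for all $s$. Its result is $x+\omega y$, where $y$ is the last inner iterate and $\omega\in(0,1]$ is a relaxation parameter.

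*Lemma 2:* Let $0\le R\le r$, with $R$ finite. If $\mu R+\sum_{a\in\mathcal A_i}\sigma_a(R)\ge|F_i(x)|$ for all $i\ne d$, then the systems (8) have successive solutions with $\|y^s\|\le R$.

*Proof:* Let $\|y^{s-1}\|\le R$, and let $y^s$ range over $[-R,R]^{n-1}$. By (6) and (7), the left side of (8) is nonnegative on the face $y_i^s=R$ and nonpositive on the opposite face. By the Poincaré–Miranda theorem, a continuous mapping with these signs has a zero in the cube. ∎

We now propose three rules for choosing the model. Put

$$\eta_a(r)=\sup_{0<|\xi|\le2r}\left|\frac{\varphi_a(t_a+\xi)-\varphi_a(t_a)}{\xi}-w_a\right|.$$

Condition (5) holds whenever $\sigma_a(\xi)\ge\eta_a(r)\xi$. In Rules 1 and 2 we suppose $F(x)\ne0$. Otherwise, we take $r=\mu=0$, $\sigma_a=0$, $\omega=1$ and $y=0$.

**Rule 1** (each $\varphi_a$ is $C^1$ with $\varphi_a'>0$). Take $w_a=\varphi_a'(t_a)$. Let $r$ be the largest of the numbers $2^{-j}\|F(x)\|^{1/2}$, $j=0,1,\dots$, for which $\eta=\max_a\eta_a(r)/w_a\le1/2$. Take

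$$\sigma_a(\xi)=\eta w_a\xi,\qquad\mu=\|F(x)\|/r,\qquad\omega=1-\eta.$$

Then $\alpha_a(\xi)=(1+\eta)w_a\xi$ and $\beta_a(\xi)=(1-\eta)w_a\xi$. In the unknowns $\omega y^s$, (8) is therefore the linear splitting iteration with right side $-F(x)$ and matrix $H(x)+\Delta(x)$, where $\Delta(x)$ is diagonal and

$$\Delta_{ii}(x)=\frac{2\eta H_{ii}(x)+\mu}{1-\eta}. \tag{9}$$

Thus Rule 1 gives exactly the algorithms of [1], with the modification specified by (9).

**Rule 2** (each $\varphi_a$ is locally Lipschitz). Let $w_a$ lie between the lower and upper limits of the difference quotient of $\varphi_a$ at $t_a$. Take

$$r=\mu=\|F(x)\|^{1/2},\qquad\sigma_a(\xi)=\eta_a(r)\xi,\qquad\omega=1.$$

The systems (8) are again linear. An arc contributes $w_a+\eta_a(r)$ to the diagonal and $-\max\{w_a-\eta_a(r),0\}$ off the diagonal.

In both rules the matrices are strictly diagonally dominant, so the inner iterates are unique. Since $\mu r=\|F(x)\|$, they are admissible by Lemma 2.

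Both rules have a variant with *trial radii*. Let $r_0$ be the radius prescribed above. The processor tries $r=\mu=2^j\|F(x)\|$, $j=0,1,\dots$, as long as $r<r_0$, with $\eta$, $\sigma_a$ and $\omega$ computed from this $r$. It keeps the first admissible computation. If there is none, it uses the rule as stated.

**Rule 3** (each $\varphi_a$ is $C^1$ with $|\varphi_a'(t)-\varphi_a'(t')|\le L|t-t'|^\gamma$, where $L>0$ and $0<\gamma\le1$ are known). Take

$$w_a=\varphi_a'(t_a),\qquad\sigma_a(\xi)=L\xi^{1+\gamma},\qquad r=\infty,\qquad\mu=0,\qquad\omega=1.$$

The left side of (5) is at most $L|u-z|^{1+\gamma}/(1+\gamma)$. Hence (5) follows from $|u-z|^{1+\gamma}\le2^\gamma(|u|^{1+\gamma}+|z|^{1+\gamma})$ and $2^\gamma\le1+\gamma$. The systems (8) are solvable by Lemma 2, and any solution may be used.

This rule needs one gradient and one Hessian per update. As in cubic regularization, its inner systems are nonlinear. For $\gamma=1$ and the Jacobi pattern, each unknown is obtained from a scalar quadratic equation.

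The next two lemmas are the basis of the analysis. The first says that the model overestimates the outflow of a node, up to an error that depends only on the *negative* parts of the steps.

*Lemma 3:* Let $\delta\ge0$, $|u|,|z|\le r$ and $u,z\ge-\delta$. Then

$$\varphi_a(t_a+u-z)-\varphi_a(t_a)\le\alpha_a(u)-\beta_a(z)+4\sigma_a(\delta). \tag{10}$$

*Proof:* We drop the index $a$. By (6), for either sign of $u$,

$$wu+\sigma(|u|)\le\alpha(u)+2\sigma(\delta).$$

If $z\ge0$, let $z'\in[0,z]$ attain the maximum that defines $\beta(z)$. If $z<0$, let $z'=z$; then (7) gives $\beta(z)\le wz+\sigma(|z|)$. In both cases $z'\le z$, $|z'|\le r$ and

$$-wz'+\sigma(|z'|)\le-\beta(z)+2\sigma(\delta).$$

Since $\varphi(t+u-z)\le\varphi(t+u-z')$, the result follows from (5) applied to $u$ and $z'$. ∎

*Lemma 4:* Let $y$ be the last inner iterate of an admissible computation at $x$, with $1\le v\le\infty$. Let $\delta\ge0$, and let $U\in R^{\mathcal N}$ satisfy $U\ge x$, $U_d\ge\delta$ and

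$$F_i\big(U-(\delta/v)e_i\big)>\mu\delta+4\sum_{a\in\mathcal A_i}\sigma_a(\delta),\qquad i\ne d. \tag{11}$$

Then $x+y\le U-\delta\mathbf 1$.

*Proof:* Put $g=U-x\ge0$ and $h=\delta/v$. For finite $v$, put $\delta_s=sh$. For an exact solve, put $\delta_0=0$ and $\delta_1=\delta$. We show by induction that

$$y^s\le g-\delta_s\mathbf 1. \tag{12}$$

This holds for $s=0$. Suppose that it first fails at $s$. Let $i$ maximize $y_i^s-g_i$, and denote the maximum by $-\theta$. Then $\theta<\delta_s\le\delta$. Since $y_d^s-g_d\le-\delta$, we have $i\ne d$.

For every $a\in\mathcal A_i$, we have

$$\tilde y_a^s\le g_{j(a)}-\theta+h. \tag{13}$$

For a new value, this follows from the choice of $i$. An old value occurs only for finite $v$, and then (13) follows from (12) at $s-1$, because $\delta_{s-1}=\delta_s-h>\theta-h$.

Put $u=y_i^s=g_i-\theta$ and $z_a=\max\{\tilde y_a^s,-\delta\}$. These numbers are at least $-\delta$ and have absolute value at most $r$. Since $-\delta\le g_{j(a)}-\theta$, the bound (13) holds for $z_a$ as well. Consequently,

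$$g_i-g_{j(a)}-h\le u-z_a.$$

We use in turn the monotonicity of $\varphi_a$, Lemma 3, and $\beta_a(z_a)\ge\beta_a(\tilde y^s_a)$ together with (8). With sums over $\mathcal A_i$, we obtain

$$\begin{aligned}
F_i(U-he_i)&\le F_i(x)+\sum_a\big(\varphi_a(t_a+u-z_a)-\varphi_a(t_a)\big)\\
&\le F_i(x)+\sum_a\big(\alpha_a(u)-\beta_a(z_a)\big)+4\sum_a\sigma_a(\delta)\\
&\le-\mu u+4\sum_a\sigma_a(\delta).
\end{aligned}$$

Since $u\ge-\delta$, this contradicts (11). ∎

The substitution of $-p$, $-b$ and $-\varphi_a(-t)$ for $p$, $b$ and $\varphi_a(t)$ preserves (5) and changes the sign of the inner iterates. Hence Lemma 1.1 and Lemma 4 have symmetric versions for lower bounds.

### B. Parallel asynchronous algorithms

Partition $\mathcal N-\{d\}$ into blocks $I_1,\dots,I_m$. Block $l$ is updated at the times $k\in T^l$ and is unchanged at the other times. At time $k\in T^l$, processor $l$ reads

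$$x=\big(p_1(\pi_1^l(k)),\dots,p_m(\pi_m^l(k))\big),$$

carries out a computation at $x$, and sets

$$p_l(k+1)=(x+\omega y)_l, \tag{14}$$

where the subscripts refer to blocks. As in [1] and [18], we assume that

- (d) each $T^l$ is infinite;
- (e) $0\le\pi^l_j(k)\le k$;
- (f) $\pi_j^l(k)\to\infty$ as $k\to\infty$ in $T^l$, for all $l$ and $j$.

Rates are measured in macro-iterations. Put $k_0=0$. Let $k_{\nu+1}>k_\nu$ be the least integer such that, for all $k\ge k_{\nu+1}$, every block of $p(k)$ was produced by an update that read only values from times at least $k_\nu$. These integers are finite by (d) and (f).

In the synchronous case, $k_\nu=\nu$. If the delays are at most $B$ and each block is updated in any $B+1$ consecutive times, then $k_\nu\le(2B+1)\nu$. We put

$$E_\nu=\sup_{k\ge k_\nu}\|p(k)-p^*\|.$$

Let $\operatorname{osc}(h)$ be the largest value of $|\varphi_a(t)-\varphi_a(t')|$ over all arcs and all $t,t'$ within $3\|p(0)-p^*\|$ of $t_a(p^*)$ such that $|t-t'|\le h$. We need one uniformity condition on the models, which will be verified for Rules 1–3:

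- (g) there are $\omega_0\in(0,1]$ and a function $\chi$, with $\chi(\delta)\to0$ as $\delta\downarrow0$, such that every update satisfies $\omega\ge\omega_0$ and $\mu\delta+4\sigma_a(\delta)\le\chi(\delta)$ for all $a$ and all $\delta\ge0$.

We can now state the main result.

*Theorem 1:* Let (a)–(f) hold, and let $p(0)$ be any price vector. Suppose that every update (14) is admissible and uses at least $v$ inner iterations, where $1\le v\le\infty$. Then $E_0=\|p(0)-p^*\|$. If (g) also holds, then for all $\nu\ge0$ and $N\ge1$,

$$E_{\nu+N}\le\kappa\big(\chi(\delta)+\operatorname{osc}(\delta/v)\big)+(1-\omega_0)\delta,\qquad \delta=\frac{E_\nu}{1+(N-1)\omega_0}. \tag{15}$$

In particular, $p(k)$ converges to $p^*$.

*Proof:* Consider an update that reads $x$. By Lemma 1, there are price vectors $\bar p\ge p^*$ arbitrarily close to $p^*$ with $F(\bar p)>0$. Lemma 4, with $\delta=0$ and $U=\bar p+\|x-p^*\|\mathbf 1$, gives $x+y\le U$. Letting $\bar p$ tend to $p^*$ and using the symmetric bound, we obtain $\|x+y-p^*\|\le\|x-p^*\|$. By convexity, the same holds for $x+\omega y$. Induction on $k$ gives $E_0=\|p(0)-p^*\|$.

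Assume now (g), and put $\epsilon=\chi(\delta)+\operatorname{osc}(\delta/v)$. If $\kappa(\epsilon)\ge E_\nu$, then (15) holds because $E_{\nu+N}\le E_\nu$. Otherwise, choose $R$ with $\kappa(\epsilon)<R<E_\nu$ and a price vector $\bar p$ with

$$F(\bar p)>\epsilon\deg,\qquad p^*\le\bar p\le p^*+R\mathbf 1.$$

Both $t_a(\bar p)$ and $t_a(\bar p)-\delta/v$ are within $3E_0$ of $t_a(p^*)$. Hence

$$F_i(\bar p-he_i)>\chi(\delta)\deg_i,\qquad 0\le h\le\delta/v,\quad i\ne d. \tag{16}$$

Define $U^j=\bar p+(E_\nu-j\omega_0\delta)\mathbf 1$. We claim that

$$p(k)\le U^j\quad\text{for all }k\ge k_{\nu+j},\qquad j=0,\dots,N. \tag{17}$$

For $j=0$, this follows from $\bar p\ge p^*$. Assume (17) for some $j<N$, and consider an update that reads only values from times at least $k_{\nu+j}$. Then $x\le U^j$ and

$$U_d^j\ge E_\nu-(N-1)\omega_0\delta=\delta.$$

By (16), (g) and translation invariance, $U^j$ satisfies (11) for this update. Lemma 4 gives $x+y\le U^j-\delta\mathbf 1$, and so

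$$x+\omega y\le U^j-\omega\delta\mathbf 1\le U^{j+1}.$$

By the definition of $k_{\nu+j+1}$, this proves (17) for $j+1$.

Since $E_\nu-N\omega_0\delta=(1-\omega_0)\delta$, we have $p(k)\le p^*+(R+(1-\omega_0)\delta)\mathbf 1$ for $k\ge k_{\nu+N}$. The lower bound is symmetric. Letting $R\downarrow\kappa(\epsilon)$ gives (15).

Finally, suppose $E_0>0$, take $\nu=0$ and let $N\to\infty$. Then $\delta\to0$, and the right side of (15) tends to zero by Lemma 1.2. ∎

*Remark 1:* Theorem 1 requires no differentiability of $\varphi_a$. Under (a)–(c) alone, one may take $w_a=\mu=0$, $r=\infty$, $\omega=1$ and

$$\sigma_a(\xi)=\xi+\max_{|z|\le2\xi}|\varphi_a(t_a+z)-\varphi_a(t_a)|.$$

Then (5) holds, Lemma 2 applies, and (g) follows from uniform continuity on bounded sets. Derivatives serve to make $\chi$ small, and hence to make convergence fast.

We now return to Rules 1–3. When processor $l$ always uses the same pattern and $H(p^*)$ exists, write $H(p^*)=M_l-N_l$, where $M_l$ contains the diagonal and the terms treated with new values. Let $P_l$ be the coordinate projection on $I_l$.

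*Theorem 2:* Let (a)–(f) hold.

1. Under its stated hypothesis on the $\varphi_a$, each of Rules 1–3 converges to $p^*$ from every $p(0)$, for all patterns and all numbers of inner iterations. The same is true with trial radii.

Consider now Rule 1 or 2. Assume in addition that each $\varphi_a$ is $C^1$ near $t_a(p^*)$ and that $H(p^*)$ is nonsingular.

2. For fixed patterns and a fixed finite $v$,
$$\limsup_{\nu\to\infty}E_\nu^{1/\nu}\le\rho(Q)<1,\qquad Q=\sum_{l=1}^mP_l(M_l^{-1}N_l)^v.$$
Here $\rho$ is the spectral radius, and $Q$ is the iteration matrix of unmodified Newton multisplitting at $p^*$.
3. With exact solves, $E_{\nu+1}=o(E_\nu)$. If each $\varphi_a'$ is also Lipschitz near $t_a(p^*)$, then $E_{\nu+1}=O(E_\nu^{3/2})$. With trial radii this becomes $E_{\nu+1}=O(E_\nu^2)$, and the number of trials per update is bounded near $p^*$.

*Proof:* All updates are admissible. By the first assertion of Theorem 1, every vector read lies in the ball $\|x-p^*\|\le E_0$. It suffices to verify (g) on this ball.

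For Rule 3, take $\chi(\delta)=4L\delta^{1+\gamma}$. For Rules 1 and 2, the radii are bounded, so the $\varphi_a$ have a common Lipschitz constant $\Lambda$ on all intervals involved. Thus $\sigma_a(\delta)\le\Lambda\delta$, and also $\omega\ge1/2$.

In Rule 2 and for trial radii, $\mu=r$ is bounded. In Rule 1, continuity and positivity of $\varphi_a'$ give $\bar r>0$ such that $\eta\le1/2$ throughout the ball whenever $r\le\bar r$. The prescribed radius is therefore at least $\min\{\|F(x)\|^{1/2},\bar r/2\}$, and $\mu$ is again bounded. Hence (g) holds with a linear $\chi$, which proves 1.

Let $\mathcal H(x)$ be the matrix of the linear system (8) when only new values are used. Near $p^*$, we have $\mu=r\le\|F(x)\|^{1/2}$ in all cases. Hence $\mathcal H(x)\to H(p^*)$ and $\omega\to1$ as $x\to p^*$, uniformly over the trial radii.

The matrix $H(p^*)$ is a nonsingular M-matrix, and $N_l\ge0$. Thus $M_l$ is also a nonsingular M-matrix, and $Q\ge0$. The positive vector $z=H(p^*)^{-1}\mathbf 1$ satisfies

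$$M_l^{-1}N_lz=z-M_l^{-1}\mathbf 1<z.$$

Therefore $Qz<z$ and $\rho(Q)<1$.

We have $F(x)=H(p^*)(x-p^*)+o(\|x-p^*\|)$ and

$$I-\sum_{j=0}^{v-1}(M_l^{-1}N_l)^jM_l^{-1}H(p^*)=(M_l^{-1}N_l)^v.$$

It follows that the updated block satisfies

$$(x+\omega y-p^*)_l=(Q(x-p^*))_l+o(\|x-p^*\|). \tag{18}$$

Let $\rho(Q)<\rho'<1$. The positive vector $z'=(\rho'I-Q)^{-1}\mathbf 1$ satisfies $Qz'<\rho'z'$. By (18) and assertion 1, every sufficiently late macro-iteration contracts the error by the factor $\rho'$ in the maximum norm weighted by $z'$. This proves 2.

For exact solves, (18) holds with $Q=0$, so $E_{\nu+1}=o(E_\nu)$. If the derivatives are Lipschitz near the solution, then $1-\omega=O(r)$ and $\mathcal H(x)-H(p^*)=O(r+\|x-p^*\|)$. Thus

$$\|x+\omega y-p^*\|=O\big((r+\|x-p^*\|)\,\|x-p^*\|\big). \tag{19}$$

Since $r=O(\|x-p^*\|^{1/2})$, we obtain the order $3/2$.

Finally, near $p^*$ we have $\|\mathcal H(x)^{-1}\|\le C$ for all trial radii, with some $C\ge1$. Every trial with $r\ge C\|F(x)\|$ is then admissible. Since $2C\|F(x)\|<r_0$ near $p^*$, the search stops after a bounded number of trials with $r\le2C\|F(x)\|$. Now (19) gives the order two. ∎

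### C. Initial approximation

By Theorem 2, no preliminary gradient phase is needed. In this subsection, we first bound the cost of a poor initial approximation for Rule 3. We then show that the unmodified method can fail because of asynchronism alone.

*Theorem 3:* Let (a)–(f) hold. Assume that each $\varphi_a'$ is $L$-Lipschitz and that $0<\lambda\le\varphi_a'\le\Lambda$. Then Rule 3, with $\gamma=1$ and at least $v$ inner iterations, satisfies

$$E_{\nu+N}\le\frac{4\tau LE_\nu^2}{N^2}+\frac{\tau\Lambda E_\nu}{vN} \tag{20}$$

for every $p(0)$, $\nu\ge0$ and $N\ge1$. For $0<\epsilon\le E_0/2$, an error at most $\epsilon$ is reached after

$$O\big(\sqrt{\tau LE_0}+(1+\tau\Lambda/v)\log(E_0/\epsilon)\big)$$

macro-iterations. With exact solves, it is reached after

$$O\big(\sqrt{\tau LE_0}+\log\log(4+1/(\tau L\epsilon))\big)$$

macro-iterations. The implied constants are absolute.

*Proof:* In (15) we have $\omega_0=1$, $\delta=E_\nu/N$, $\chi(\delta)=4L\delta^2$ and $\operatorname{osc}(h)\le\Lambda h$. Lemma 1.3 gives (20).

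If $E_\nu\le R$, then (20) gives $E_{\nu+N}\le R/2$ for

$$N=\big\lceil\max\{4\sqrt{\tau LR},\,4\tau\Lambda/v\}\big\rceil.$$

Summing over $R=2^{-j}E_0$ gives the first count.

For $v=\infty$, use these halvings only while $4\tau LR>1/2$. In this range $N\le8\sqrt{\tau LR}$, so they take $O(\sqrt{\tau LE_0})$ macro-iterations in total. Afterwards $4\tau LE_\nu\le1/2$, and (20) with $N=1$ reads $4\tau LE_{\nu+1}\le(4\tau LE_\nu)^2$. This gives the second count. ∎

The method uses neither $\tau$, nor $E_0$, nor any information on the delays.

*Remark 2:* The term $\sqrt{\tau LE_0}$ cannot be improved for Rule 3, on any connected graph. Take $\varphi_a(t)=t$, $b=0$ and $p(0)=\zeta H^{-1}\deg$ with $\zeta>0$, so that $p^*=0$ and $E_0=\tau\zeta$. Run Rule 3 synchronously, with exact solves, $\gamma=1$ and a given $L>0$.

The functions $\alpha(\xi)-\xi$ and $\xi-\beta(\xi)$ are odd and nondecreasing. Their sum $\psi$ satisfies $\psi(\xi)\ge L\xi^2$ for $\xi\ge0$. Equation (8), at a node where $|y_i|$ is largest, gives

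$$\psi(\|y\|)\le\max_i|F_i(x)|/\deg_i.$$

At every node, (8) and the linearity of $F$ give $|F_i(x+y)|\le\psi(\|y\|)\deg_i$. By induction, $\psi(\|y\|)\le\zeta$ at all iterations, and so $\|y\|\le\sqrt{\zeta/L}$. Halving the error thus takes at least $\frac12\sqrt{\tau LE_0}$ iterations.

On the same instance, consider the gradient method of [3], with stepsize $h=1/\max_i\deg_i$. Its $k$-th step is $-h\zeta(I-hH)^k\deg$. Since $I-hH$ is nonnegative with row sums at most one, this step has norm at most $\zeta$. The gradient method therefore needs at least $\tau/2$ iterations to halve the error.

The method of [1] allows $\Delta=0$ when $H$ is positive definite. With this choice, the local theorem has no global version, even for almost quadratic costs.

*Theorem 4:* For every $\eta\in(0,1)$, there is a network satisfying (a)–(c), with smooth $\varphi_a$ and $1\le\varphi_a'\le1+\eta$, that has the following two properties.

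1. The Newton mapping $G(x)=x-H(x)^{-1}F(x)$ contracts the distance from every $x$ to $p^*$ by the factor $\eta$ in a fixed norm.
2. An asynchronous iteration of $G$, with three blocks updated at all times and delays at most one, does not converge.

*Proof:* Let $K\ge32/\eta$ be even and let $n=4K$. Take the cycle with arcs $(i,i-1)$, $i=1,\dots,n$, where nodes $0$ and $n$ are both identified with $d$. Let $b=0$. All arcs have the same smooth law $\varphi$, with $\varphi(t)=t$ for $t\le1$ and a derivative that increases from $1$ to $1+\eta$ on $[1,2]$ and is then constant. Thus $\varphi(t)=(1+\eta)t-\eta c$ for $t\ge2$, with $1<c<2$, and $p^*=0$.

Let $H_0$ be the reduced Laplacian with unit weights. We have $F(x)=\bar Hx$, where the weights of $\bar H$ are secant slopes. Both $H(x)$ and $\bar H$ lie between $H_0$ and $(1+\eta)H_0$ in the semidefinite order. Since $G(x)=H(x)^{-1}(H(x)-\bar H)x$, property 1 holds in the norm $(x^TH_0x)^{1/2}$.

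Suppose that each difference $x_i-x_{i-1}$ is either at most $1$ or at least $2$. Let $S$ be the set of indices of the second kind. The Newton equations say that the linearized flows have a common value $-J$ on all arcs. Hence

$$G_i(x)-G_{i-1}(x)=\begin{cases}-J,&i\notin S,\\(\eta c-J)/(1+\eta),&i\in S.\end{cases}$$

These differences sum to zero. Therefore $G(x)=0$ if $S$ is empty, and in general $J\ge\eta|S|/(2n)$. Moreover,

$$G_i(x)=(n-i)J\ \text{ if }S\subset\{1,\dots,i\},\qquad G_i(x)=-iJ\ \text{ if }S\subset\{i+1,\dots,n\}.$$

Let $I_1$ consist of the odd nodes between $K$ and $2K$, let $I_2$ consist of the odd nodes between $2K$ and $3K$, and let $I_3$ contain the remaining nodes other than $d$. Suppose that $|x_j|\ge2$ on one of $I_1,I_2$ and that $x$ vanishes elsewhere. Each nonzero component contributes exactly one index to $S$, so $|S|=K/2$ and $J\ge\eta/16$. It follows that $|G_i(x)|\ge KJ\ge2$ on the other of the two blocks.

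Start from the vector with components $2\min\{i,n-i\}/K$. It is at least $2$ on $I_1\cup I_2$, and its set $S$ is empty. Thus $p(1)=0$. The later updates are as follows.

- At an odd time $k$, processor 1 reads block $I_2$ from $p(k-1)$, and processor 2 reads block $I_1$ from $p(k-1)$. All other values are read from $p(k)=0$.
- At an even time $k\ge2$, all processors read $p(k-1)=0$.

By induction, $p(k)=0$ at odd times, while at even times all components in $I_1\cup I_2$ have absolute value at least $2$. This proves property 2. ∎

Rules 1–3 all apply to this network, and they converge for every schedule satisfying (d)–(f).

## IV. Problems

We now consider the two families used in the experiments of [1]. In both, $\varphi_a'$ vanishes at some points, so we use Rules 2 and 3. We report no computations.

### A. Communication problems

Here $\varphi_a(t)=1-t^{-1/2}$ for $t\ge1$, and $\varphi_a(t)=0$ for $t\le1$. This function is Lipschitz but is not differentiable at $1$. Under (c)–(f), Rule 2 converges from every starting point by Theorem 2.

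Suppose in addition that no arc has optimal price difference equal to $1$. Then every arc with zero slope at $p^*$ has locally constant flow. The arcs with positive slope must connect every node to $d$. Otherwise, a small shift of the prices on a component not containing $d$ would contradict (c).

Hence $H(p^*)$ is nonsingular, and all conclusions of Theorem 2 apply. In particular, exact solves with trial radii give quadratic convergence per macro-iteration.

### B. Turbulent flow problems

Here $\varphi_a(t)=\operatorname{sign}(t)|t|^{1+\gamma}$, with $\gamma=0.85$ in [1]. The dual function is strictly convex and grows superlinearly, so (c) holds. Rule 3 applies with $L=1+\gamma$. Arcs that carry no flow have zero slope, and $H(p^*)$ may be singular.

*Theorem 5:* Let $\varphi_a(t)=\operatorname{sign}(t)|t|^{1+\gamma}$ for all arcs, with $0<\gamma\le1$, and let (d)–(f) hold. For all supplies and all $p(0)$, Rule 3 with $L=1+\gamma$ and exact solves satisfies

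$$E_{\nu+N}\le 2D\,(8|\mathcal A|)^{1/(1+\gamma)}\,\frac{E_\nu}{N}. \tag{21}$$

Thus the error is halved every $\lceil4D(8|\mathcal A|)^{1/(1+\gamma)}\rceil$ macro-iterations. If $H(p^*)$ is nonsingular, then also $E_{\nu+1}=O(E_\nu^{1+\gamma})$.

*Proof:* For $\epsilon'>0$, superlinear growth of $q$ gives a price vector $\bar p$ with $F(\bar p)=\epsilon'\deg$. By Lemma 1.1, $z=\bar p-p^*\ge0$.

Consider an arc with ends $i,j$ such that $z_i>z_j$. The set $S=\{h:z_h\ge z_i\}$ does not contain $d$. In the sum of $F_h(\bar p)-F_h(p^*)$ over $h\in S$, the internal arcs cancel and the boundary arcs contribute nonnegative terms. Since $\varphi_a(t+\xi)-\varphi_a(t)\ge2^{-\gamma}\xi^{1+\gamma}$ for $\xi\ge0$, we obtain

$$2^{-\gamma}(z_i-z_j)^{1+\gamma}\le2|\mathcal A|\epsilon'.$$

We sum the resulting bounds on $|z_i-z_j|$ along shortest paths to $d$. We argue in the same way for $\underline p$, and let $\epsilon'\downarrow\epsilon$. This gives

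$$\kappa(\epsilon)\le2D(|\mathcal A|\epsilon)^{1/(1+\gamma)}.$$

Now (21) follows from (15), with $\omega_0=1$ and $\chi(\delta)=8\delta^{1+\gamma}$. If $H(p^*)$ is nonsingular, the inverse function theorem gives $\kappa(\epsilon)=O(\epsilon)$ for small $\epsilon$. The last assertion is then (15) with $N=1$. ∎

## V. Conclusions

For strictly convex network flow problems with unique optimal prices, we have shown that suitably modified Newton and Newton multisplitting methods converge from every starting point under total asynchronism. When the conjugate costs have continuous positive second derivatives, this holds for the algorithms of [1] themselves, with the diagonal matrix (9). Rule 2 extends the result to locally Lipschitz arc laws and still uses only linear systems. Rule 3 gives explicit global rates under the hypotheses of Theorems 3 and 5.

These rates count macro-iterations and not arithmetic operations. The superlinear rates require exact solves on the whole network, as in Theorem 4 of [1]. The $1/N^2$ bound has been proved only for the nonlinear inner systems of Rule 3. We do not know whether it can be attained with one linear system per update.
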